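# The Exact Measurement Cost of Adequacy Certification

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression slope summarizes a region only if the mean response there is close to affine. When replicates serve only to estimate the noise, certifying a root-mean-square departure below $\tau$ takes order $\tau^{-4}$ measurements. We determine the least possible cost when the analyst may choose which inputs to measure again. Responses are bounded, the mean need not be smooth, and the unknown noise law may vary with the input. At every affine truth, the optimal expected cost at false-certification level $\alpha$ is asymptotically

$$\sqrt{\frac{2}{\pi e}}\;\bar\sigma^2\log\frac1\alpha\cdot\frac{\log\tau^{-2}}{\tau^2},$$

where $\bar\sigma^2$ is the average noise variance. One procedure, valid in finite samples, attains this cost without knowing anything about the noise. The matching lower bound covers all sequential procedures for atomless input distributions. For $d$ coefficients, the worst-case cost is $\sqrt d/\tau^2$ up to one logarithm. We also find the optimal rates for designs fixed in advance. In the Gaussian model with $N$ audit inputs and an unrestricted mean, the smallest margin certifiable from $O(N)$ responses falls from $N^{-1/4}$ to $\sqrt{\log N/N}$, and coefficient intervals remain exact conditional on the reporting decision.

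## 1 Introduction

A narrow confidence interval for a slope says nothing about whether a line describes the region. CertifyPAR (Anonymous, 2026) therefore releases regional coefficients only after an equivalence test has certified that the departure from affinity is below a margin. That paper exposes three obstacles. With $N$ audit responses, no margin of smaller order than $N^{-1/4}$ can be certified. The guarantee needs homoskedastic Gaussian noise, which its measured examples do not support. And the certificate says nothing about inputs that were not observed.

We ask how many measurements a certificate really requires. CertifyPAR already pays for replicate measurements, but spends them on the noise scale. We show that all three obstacles can be removed by spending them on the lack of fit.

The rule is simple. Draw an input and keep measuring it while the unbiased estimate of its squared mean residual stays positive. With a suitable randomization near zero, the probability that the input survives obeys an exact identity for every noise law. Certification then reduces to counting survivors. We prove that no procedure is asymptotically cheaper at any affine truth.

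Our contributions are:

1. **The exact cost of certification.** We give a distribution-free certificate and a lower bound that matches it, constant included, separately at each affine response law (Theorem 2). In particular, the parametric cost $\tau^{-2}$ is unattainable, and the excess is exactly one logarithm.
2. **Certification is cheaper than estimation.** An exactly unbiased estimator of the squared departure gives a certificate with power at nonzero departures and cost $O(\sqrt d\,\tau^{-2}\log(2/\tau))$. The factor $\sqrt d$ is necessary (Theorem 3).
3. **The price of each restriction on the design.** We find the optimal rates in Table 1 (Theorem 4) and the optimal frontier in CertifyPAR's own model (Corollary 5).

Table 1: Optimal order of the cost as $\tau\to0$, for bounded responses, fixed dimension and an atomless input distribution.

| Design | Cost |
|---|---|
| Fixed, without replication | impossible |
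| Fixed, replicate pairs | $\tau^{-4}$ |
| Fixed, best common number of replicates | $\tau^{-3}$ |
| Fixed, arbitrary | $\tau^{-2}\log^2(1/\tau)$ |
| Sequential | $\tau^{-2}\log(1/\tau)$ |

## 2 Related Work

**Certifying approximate models.** Tests of approximate validity go back to Hodges & Lehmann (1954) and, in regression, Dette & Munk (1998). The $N^{-1/4}$ frontier of Anonymous (2026, Theorem 20) is the Gaussian signal-detection rate (Baraud, 2002). Wiens (1991) optimizes the design for the classical lack-of-fit test. We optimize over the design, the stopping rule and the test together.

**Adaptive detection.** The closest results concern adaptive sampling of a mean vector (Haupt et al., 2011). In our normalization, Castro (2014) proves a lower bound of order $\tau^{-2}$ and nearly attains it when the sparsity is known. Jamieson et al. (2016), Saad et al. (2023) and Graf et al. (2025) reach this order up to logarithmic factors when the signal's shape is unknown. These works look for a signal against a zero or constant baseline, and their bounds leave logarithmic gaps. Maiti et al. (2026) estimate a norm with no extra logarithm, but they measure arbitrary linear combinations of coordinates. To our knowledge, the necessity of the logarithm, the exact cost at each noise law, and the dependence on the number of coefficients are new.

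**Replication and quadratic functionals.** Nested simulation estimates the variance of a conditional expectation from equally replicated inputs (Sun et al., 2011; Zhang & Chen, 2026). The equal-replication rates in Theorem 4 are close to that literature and are included for comparison. Recent preprints study adaptive allocation for nested expectations (arXiv:2612.50848) and replication-limited tests over smoothness classes (arXiv:2612.49824). We assume no smoothness. Kong & Valiant (2018) showed that the variance explained by a linear model can be estimated from order $\sqrt d$ observations, and one term of our estimator uses that idea.

**Borrowed tools.** Our randomization applies the reverse-martingale Bernoulli factory of Nacu & Peres (2005) and Łatuszyński et al. (2011) to the positive part of a U-statistic. The square-root boundary in our lower bound is the critical one studied by Breiman (1967) and Shepp (1967). Lower bounds that combine many signal scales go back to Farrell (1964).

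## 3 Problem Setting

Fix a bounded region $\mathcal X\subset\mathbb R^{d-1}$ and a known input distribution $P$ on it. This may be the distribution of future inputs or the uniform distribution on an audit table. Write $\|\cdot\|$ for the norm of $L^2(P)$. Assume that the affine functions span a $d$-dimensional subspace, with orthonormal basis $e_1,\dots,e_d$ and projector $\Pi$.

A *response law* $Q$ is any Markov kernel from $\mathcal X$ to $[-1,1]$. Each measurement at $x$ returns a fresh draw from $Q_x$, whose mean and variance are $\mu(x)$ and $\sigma^2(x)$. Put

$$\eta=\|\mu-\Pi\mu\|,\qquad \bar\sigma^2=\int\sigma^2\,dP\le1 .$$

We call $Q$ *affine* if $\eta=0$. The coefficient target $\theta^\circ$ is the coefficient vector of $\Pi\mu$.

A procedure chooses inputs sequentially, using past responses and auxiliary randomness, and then reports or withholds. Its *cost* is the total number of measurements. It is a *$(\tau,\alpha)$-certificate* if

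$$\mathbb P_Q(\text{report})\le\alpha\quad\text{for every }Q\text{ with }\eta\ge\tau .$$

Margins $\tau\in(0,1)$ are in outcome units. By Pythagoras, $\eta<\tau$ bounds both the within-cell and the between-cell departure of Anonymous (2026), for every choice of cells.

Let $\varphi$ be the standard normal density, $\mathrm{kl}$ the binary relative entropy, and $u^\pm=\max(\pm u,0)$. For standard normal $Z$, set

$$\kappa=\mathbb E(1-Z^2)^+=2\varphi(1)=\sqrt{2/(\pi e)} .$$

## 4 The Survival Audit

### 4.1 Core case: one trial

Fix a function $f$ with $\|f\|\le1$ and a horizon $t\ge2$. At an input $x$, the residuals $R_i=Y_i-f(x)$ are bounded by $b(x)=1+|f(x)|$. After $k\ge2$ measurements, define

$$U_k=\frac1{k(k-1)}\sum_{i\ne j}R_iR_j=\bar R_k^2-\frac{s_k^2}{k},\tag{1}$$

where $s_k^2$ is the sample variance. Then $U_k$ is unbiased for $(\mu(x)-f(x))^2$.

Put $G_2=b(x)^2$. For $k\ge3$, let $U_k^{(i)}$ be the same statistic with $R_i$ left out, and put $G_k=k^{-1}\sum_i(U_k^{(i)})^+$. Since $U_k$ is the average of the $U_k^{(i)}$, we have $U_k^+\le G_k$.

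A *trial* draws $x$ from the measure $\tfrac14b^2\,dP$, which has mass at most one. With the remaining probability it dies without measuring. After the $k$th measurement, for $k=2,\dots,t$, it stays alive with probability $U_k^+/G_k$, where $0/0=0$. It *survives* if it is alive after measurement $t$.

### 4.2 The certificate

A *pilot* of size $m$ measures $m$ independent inputs from $P$ once each and forms

$$\tilde f=\sum_{l=1}^d\Big(\frac1m\sum_{i=1}^mY_ie_l(X_i)\Big)e_l,\qquad f=\frac{\tilde f}{\max(1,\|\tilde f\|)} .$$

The fit $\tilde f$ is unbiased for $\Pi\mu$, and its coefficient covariance is at most $I/m$. Because $\|\Pi\mu\|\le1$, projecting onto the unit ball does not increase the error. Hence

$$\ell^2:=\|\mu-f\|^2=\eta^2+\|f-\Pi\mu\|^2,\qquad \mathbb E\|f-\Pi\mu\|^2\le d/m.\tag{2}$$

**Algorithm 1** Survival audit

Inputs: margin $\tau$, level $\alpha$, pilot size $m$, horizon $t$.

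1. **Pilot:** Compute $f$ and freeze it.
2. **Trials:** Run $n=\lceil4\tau^{-2}\log(1/\alpha)\rceil$ independent trials, stopping early if one survives.
3. **Decision:** Report if and only if none survives.

### 4.3 Coefficient reports

For several frozen regions, use levels that sum to $\alpha_{\rm cert}$. A union bound then controls familywise false certification.

Each coefficient has the form $\theta^\circ_l=\int w_l\mu\,dP$ for a known affine function $w_l$. Once the reporting pattern is fixed, average $w_l(X)Y$ over $m_I$ fresh measurements and use the Hoeffding half-width $\|w_l\|_\infty\sqrt{2\log(2/\gamma_l)/m_I}$. If the $\gamma_l$ sum to $\gamma$, simultaneous noncoverage is at most $\gamma$, conditional on every pattern of positive probability.

This step is ordinary sample splitting. The choice $m_I\asymp\tau^{-2}\sqrt{\log(1/\tau)}$ gives half-widths $o(\tau)$ and leaves the leading cost unchanged.

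## 5 Theoretical Guarantees

The upper bounds for the survival audit rest on one identity.

**Lemma 1** (Exact survival law). *Fix any $Q$ and any $f$ with $\|f\|\le1$, and let $\ell=\|\mu-f\|$. A trial is alive after measurement $k$ with probability*

$$p_k=\frac{\ell^2+r_k}{4},\qquad r_k=\int\mathbb E_xU_k^-\,dP(x)\in[0,\bar\sigma^2/k].$$

*Moreover, $\limsup_{k\to\infty}k\sup_fr_k\le\kappa\bar\sigma^2$.*

**Theorem 2** (Exact cost of certification). *Fix $\alpha\in(0,1)$.*

*(a) For all $m\ge1$ and $t\ge2$, Algorithm 1 is a $(\tau,\alpha)$-certificate. Take $m=t=\lceil\tau^{-2}\sqrt{\log\tau^{-2}}\rceil$ and let $\tau\to0$. Then at every $Q$,*

$$\mathbb E_Q\,\mathrm{Cost}\le\big(\kappa\bar\sigma^2\log(1/\alpha)+o(1)\big)\,\tau^{-2}\log\tau^{-2},$$

*and at every affine $Q$ the reporting probability tends to one.*

*(b) Let $P$ be atomless and fix any affine $Q$. Consider any family of $(\tau,\alpha)$-certificates whose reporting probability at this $Q$ has limit inferior at least $\pi_0>\alpha$. Then*

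$$\mathbb E_Q\,\mathrm{Cost}\ge\big(\kappa\bar\sigma^2\,\mathrm{kl}(\pi_0,\alpha)-o(1)\big)\,\tau^{-2}\log\tau^{-2}.$$

Since $\mathrm{kl}(1,\alpha)=\log(1/\alpha)$, the two bounds agree when the reporting probability tends to one. The competitor in (b) may be tailored to $Q$. Thus a correct advance guess of the coefficients and of every noise distribution saves nothing to first order.

**Dimension and nonzero departures.** Algorithm 1 first estimates $\Pi\mu$ to accuracy $\tau$, for which its pilot needs order $d/\tau^2$ measurements. The next result avoids this step. It also gives power when the affine model is only approximately true.

**Theorem 3** (Certification with $\sqrt d$ dependence). *Fix $\lambda\in(0,1)$ and $\alpha,\beta>0$ with $\alpha+\beta<1$. Below, $c,C>0$ depend only on $\alpha,\beta,\lambda$.*

*(a) For every $n\ge1$ there is an estimator $\widehat{\eta^2}$ that is unbiased at every $Q$ and satisfies*

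$$\operatorname{Var}\widehat{\eta^2}\le\frac{4\eta^2}{n}+\frac{13d}{n^2},\qquad \mathbb E\,\mathrm{Cost}\le n\Big(8+\frac{\bar\sigma^2}{4}\log\Big(2+\frac nd\Big)+\frac{n\eta^2}{4d}\Big).$$

*(b) For every $P$, $d$ and $\tau$, some $(\tau,\alpha)$-certificate reports with probability at least $1-\beta$ whenever $\eta\le\lambda\tau$, and never takes more than $C\sqrt d\,\tau^{-2}\log(2/\tau)$ measurements.*

*(c) For every $d\ge4$ there is a pair $(\mathcal X,P)$ such that, for all small $\tau$, any certificate with this power needs a budget of at least $c\sqrt d\,\tau^{-2}$.*

**Designs fixed in advance.** A design is *fixed* if its inputs and replicate counts are chosen, possibly at random, before any response is seen.

**Theorem 4** (Optimal fixed designs). *Let $P$ be atomless and $\alpha+\beta<1$. Consider $(\tau,\alpha)$-certificates with a fixed design that report with probability at least $1-\beta$ at every affine $Q$. The following hold for small $\tau$, with constants depending only on $\mathcal X,P,\alpha,\beta$.*

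*(a) If each chosen input is measured exactly $k$ times, no such certificate exists for $k=1$. For $k\ge2$, the least expected cost is of order $k\tau^{-2}+\tau^{-4}/k$.*

*(b) Over all fixed designs, the least expected cost is of order $\tau^{-2}\log^2(1/\tau)$.*

The design attaining (b) measures its $j$th input about $\tau^{-2}\log(j+1)/j$ times. Equal replication is polynomially worse.

**The finite Gaussian audit.** Return to the model of Anonymous (2026). The design $A\in\mathbb R^{N\times d}$ has full rank and projector $P_A$. The mean $\mu\in\mathbb R^N$ is unrestricted, the errors are $N(0,\sigma^2)$ with known $\sigma$, and $\eta=\|(I-P_A)\mu\|_2/(\sigma\sqrt N)$. Allow rows to be measured again.

**Corollary 5** (The sequential frontier). *Fix $d$ and $\alpha+\beta<1$. For large $N$ and $N^{-1/2}\le\tau<1$, consider $(\tau,\alpha)$-certificates with power $1-\beta$ at exact affinity. Their optimal worst-case expected cost is of order*

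$$N+\tau^{-2}\log N .$$

*It is attained by one pass over the rows followed by $O(\tau^{-2}\log N)$ further measurements in expectation. The resulting decision is independent of the first-pass least-squares coefficients.*

So $N+o(N)$ responses certify every margin $\tau\gg\sqrt{\log N/N}$, and $O(N)$ responses certify no margin of smaller order. By independence, the first-pass Gaussian intervals keep their exact coverage conditional on the reporting pattern.

**Limits.** Repeated measurements must be independent and identically distributed at each input. An effect shared by all repeats, such as a well effect, counts as lack of fit. For atomless $P$, some bound on the responses is unavoidable, because a tall spike on a tiny set is invisible (Bahadur & Savage, 1956).

The constant in Theorem 2 is approached slowly. We ran no experiments and claim no gain at margins comparable to the noise level. Theorem 3 leaves one logarithm open in the joint dependence on $d$ and $\tau$.

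## 6 Conclusion

The fourth-power cost of adequacy certification comes from the design. With sequential replication, the cost at an affine truth is asymptotically $\kappa\bar\sigma^2\log(1/\alpha)\,\tau^{-2}\log\tau^{-2}$, and no procedure does better. The certificate covers the whole input distribution and needs no smoothness, normality, equal variances or pure-error sample. It remains to determine the exact cost at nonzero departures and to treat dependent repeats.

## References

Anonymous. CertifyPAR: Adequacy certification and coefficient inference for piecewise affine regression. Under review, 2026.

R. R. Bahadur and L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.*, 27, 1956.

Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 8, 2002.

L. Breiman. First exit times from a square root boundary. *Proc. Fifth Berkeley Symposium*, 1967.

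R. M. Castro. Adaptive sensing performance lower bounds for sparse signal detection and support estimation. *Bernoulli*, 20, 2014.

H. Dette and A. Munk. Validation of linear regression models. *Ann. Statist.*, 26, 1998.

R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.*, 35, 1964.

M. Graf, V. Thuot, and N. Verzelen. Clustering items through bandit feedback: Finding the right feature out of many. arXiv:2503.11209, 2025.

J. Haupt, R. M. Castro, and R. Nowak. Distilled sensing: Adaptive sampling for sparse detection and estimation. *IEEE Trans. Inform. Theory*, 57, 2011.

J. L. Hodges and E. L. Lehmann. Testing the approximate validity of statistical hypotheses. *J. R. Stat. Soc. B*, 16, 1954.

K. Jamieson, D. Haas, and B. Recht. The power of adaptivity in identifying statistical alternatives. *NeurIPS*, 2016.

O. Kallenberg. *Foundations of Modern Probability*. Springer, second edition, 2002.

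B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 41, 1977.

W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

K. Łatuszyński, I. Kosmidis, O. Papaspiliopoulos, and G. O. Roberts. Simulating events of unknown probabilities via reverse time martingales. *Random Structures & Algorithms*, 38, 2011.

A. Maiti, Y. Xu, and K. Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663, 2026.

Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Ann. Appl. Probab.*, 15, 2005.

*Replication and adaptive sampling in tests for representation loss.* arXiv:2612.49824.

E. M. Saad, N. Verzelen, and A. Carpentier. Active ranking of experts based on their performances in many tasks. arXiv:2306.02628, 2023.

L. A. Shepp. A first passage problem for the Wiener process. *Ann. Math. Statist.*, 38, 1967.

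Y. Sun, D. W. Apley, and J. Staum. Efficient nested simulation for estimating the variance of a conditional expectation. *Operations Research*, 59, 2011.

*Where curvature matters in adaptive estimation of nested expectations.* arXiv:2612.50848.

D. P. Wiens. Designs for approximately linear regression: Two optimality properties of uniform designs. *Statist. Probab. Lett.*, 12, 1991.

J. Zhang and X. Chen. Nested simulation methods for Sobol' index estimation: Bias correction, budget allocation, and Latin hypercube sampling. arXiv:2607.05809, 2026.

## Appendix Guide

| Question | Location |
|---|---|
| Why is the survival audit valid and cheap? | Appendix A |
| Why can no procedure do better? | Appendix B |
| How does dimension enter? | Appendix C |
| What do fixed designs lose? | Appendix D |
| What holds in the finite Gaussian audit? | Appendix E |

## A The Survival Audit: Validity and Cost

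*Proof of Lemma 1.* Fix $x$ and an infinite i.i.d. residual sequence. Let $\mathcal G_k$ be generated by the unordered values of $R_1,\dots,R_k$ and by $R_{k+1},R_{k+2},\dots$. Then $\mathcal G_k\subset\mathcal G_{k-1}$, and exchangeability gives $\mathbb E[U_{k-1}^+\mid\mathcal G_k]=G_k$ for $k\ge3$.

Let $I_k$ indicate that the trial is alive after measurement $k$. We claim that $\mathbb E[I_k\mid\mathcal G_k]=U_k^+/b^2$. For $k=2$ this is the definition. For $k\ge3$, the ratio $U_k^+/G_k$ is $\mathcal G_k$-measurable, so by induction

$$\mathbb E[I_k\mid\mathcal G_k]=\frac{U_k^+}{G_k}\,\mathbb E\big[\mathbb E[I_{k-1}\mid\mathcal G_{k-1}]\mid\mathcal G_k\big]=\frac{U_k^+}{G_k}\cdot\frac{G_k}{b^2}=\frac{U_k^+}{b^2}.$$

Now $\mathbb EU_k^+=(\mu(x)-f(x))^2+\mathbb EU_k^-$. Integrating against $\frac14b^2dP$ gives the formula for $p_k$. By (1), $U_k^-\le s_k^2/k$, so $r_k\le\bar\sigma^2/k$.

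For the last claim, put $Z_k=\sqrt k(\bar Y_k-\mu(x))$ and $a=\sqrt k(\mu(x)-f(x))$. By (1),

$$kU_k^-\le|s_k^2-\sigma^2(x)|+\big(\sigma^2(x)-(Z_k+a)^2\big)^+ .$$

The first term does not involve $f$ and tends to zero in $L^1$. The functions $z\mapsto(\sigma^2(x)-(z+a)^2)^+$ are bounded and Lipschitz uniformly in $a$, so the central limit theorem applies uniformly in $a$. The Gaussian limit is a convolution of symmetric unimodal functions. It is therefore largest at $a=0$, where it equals $\kappa\sigma^2(x)$. Since $k\mathbb E_xU_k^-\le1$, the reverse Fatou lemma in $x$ completes the proof. □

*Proof of Theorem 2(a).* Condition on $f$. If $\eta\ge\tau$, then $p_t\ge\ell^2/4\ge\tau^2/4$ by (2). The reporting probability is thus at most $e^{-n\tau^2/4}\le\alpha$.

If $Q$ is affine, the probability of withholding is at most $n\,\mathbb Ep_t\le n(d/m+1/t)/4$. This tends to zero for the stated $m$ and $t$.

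One trial has expected cost at most

$$2+\sum_{k=2}^{t-1}p_k\le2+tp_t+\frac14\sum_{k=2}^{t-1}r_k .$$

The expected number of trials is at most $\min(n,1/p_t)$. Wald's identity gives

$$\mathbb E\,\mathrm{Cost}\le m+t+2n+\frac n4\sum_{k=2}^{t-1}\sup_fr_k.\tag{3}$$

By Lemma 1, the sum is at most $(\kappa\bar\sigma^2+o(1))\log t$. Finally, $\log t\sim\log\tau^{-2}$ and $m+t+2n=o(\tau^{-2}\log\tau^{-2})$. □

## B The Matching Lower Bound

A departure of a given size can be small and widespread, or large and rare. We show that a certificate must pay separately for each scale between these extremes.

Let $\nu_{q,\delta}$ put mass $1-q$ at $0$ and mass $q/2$ at each of $\pm\delta$. Put $\psi(y)=y-\log(1+y)$, so that

$$0\le\psi(y)\le\min(y^2,|y|)\qquad(y\ge-\tfrac12).\tag{4}$$

### B.1 Random departures

**Lemma 6.** *Let $C_1,\dots,C_D$ be disjoint sets of $P$-mass at most $\omega$, with union $S$. Let $0\le h\le1$, let the $\xi_i$ be i.i.d. with law $\nu_{q,\delta}$, and put $g=\sum_i\xi_ih1_{C_i}$. As $\omega/q\to0$ with $d$ fixed, both $\|g\|^2/(q\delta^2)$ and $\|g-\Pi g\|^2/(q\delta^2)$ converge in probability to $\|h1_S\|^2$.*

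*Proof.* With $a_i=\int_{C_i}h^2dP\le\omega$, we have $\|g\|^2=\sum_ia_i\xi_i^2$. This has mean $q\delta^2\|h1_S\|^2$ and variance at most $q\delta^4\omega$. By Cauchy–Schwarz,

$$\mathbb E\|\Pi g\|^2=q\delta^2\sum_{l,i}\Big(\int_{C_i}he_l\,dP\Big)^2\le q\delta^2d\omega .$$

Apply the Chebyshev and Markov inequalities. □

### B.2 A potential that bounds sampling time

Let $v$ be the even function that vanishes on $[-1,1]$ and is given for $z>1$ by

$$v(z)=(z^2-1)\int_1^z\frac{\kappa-2y\varphi(y)}{(y^2-1)^2\varphi(y)}\,dy .$$

The numerator equals $2\int_1^y(s^2-1)\varphi(s)\,ds$. Hence the integrand is positive and tends to $1/2$ as $y\downarrow1$. It follows that $v\ge0$, that $v$ is $C^1$, and that $v'$ is locally Lipschitz.

With $u(z)=z^2-1$, the definition reads $\varphi\,(uv'-u'v)=\kappa-2z\varphi$ for $z>1$. Differentiating and using $u''-zu'+2u=0$ gives

$$v''-zv'+2v=2\cdot1\{|z|>1\}\qquad(|z|\ne1).\tag{5}$$

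L'Hôpital's rule gives

$$v(z)\sim\frac{\kappa}{z^3\varphi(z)}\qquad(z\to\infty).\tag{6}$$

Put $V(w,t)=t\,v(w/\sqrt t)$ for $t>0$, and $V(0,0)=0$.

**Lemma 7** (Time dominates the potential). *For standard Brownian motion $W$ and any finite stopping time $T$, we have $\mathbb EV(W_T,T)\le\mathbb ET$.*

*Proof.* Fix $s>0$. Since $v'$ is absolutely continuous, Itô's formula applies to $v(W_t/\sqrt t)$ on $t\ge s$. By (5), the process

$$V(W_t,t)-\int_s^t1\{|W_r|>\sqrt r\}\,dr$$

is a local martingale. Localization and Fatou's lemma give $\mathbb EV(W_{T\vee s},T\vee s)\le s\,\mathbb Ev(Z)+\mathbb ET$. By (6), $\mathbb Ev(Z)<\infty$. Let $s\downarrow0$ and apply Fatou's lemma again. □

**Lemma 8** (The potential dominates the evidence over all scales). *Let $L=\cosh(uz)e^{-u^2/2}$ and*

$$F_q(z)=\int_0^\infty\min\{q(L-1)^2,\,|L-1|\}\,\frac{du}{u^3}.$$

*For every $\varepsilon>0$ there is $q_0\in(0,\frac12]$ such that $F_{q_0}(z)\le\frac{1+\varepsilon}{2\kappa}v(z)+\varepsilon$ for all $z$.*

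*Proof.* Take $z\ge0$ and $q\le1$. For $u\le1$ we have $\cosh(uz)-1\le u^2(\cosh z-1)$ and $1-L\le u^2/2$. Thus $|L-1|\le u^2\cosh z$, and this range contributes at most $\frac q2\cosh^2z$.

For $u\ge1$, use $|L-1|\le\frac12e^{uz-u^2/2}+1$. As $z\to\infty$,

$$\frac12e^{z^2/2}\int_1^\infty e^{-(u-z)^2/2}\,\frac{du}{u^3}\sim\frac1{2z^3\varphi(z)} .$$

By (6), there is $z_0$ such that $F_q(z)\le(1+\varepsilon)v(z)/(2\kappa)$ for all $z\ge z_0$ and $q\le1$.

For $z\le z_0$, the bound $0\le L\le e^{z_0^2/2}$ gives $F_q(z)\le\frac q2(\cosh^2z_0+e^{z_0^2})$. This is below $\varepsilon$ for small $q$. □

### B.3 Sampling Brownian arms

Consider $D$ independent Brownian motions $W_i$, called arms, with drifts $\xi_i$. A rule proceeds in *pieces*. In each piece it selects an arm, using the past and auxiliary randomness. It continues observing that arm either for unit time or until the new increment leaves a bounded interval. At the end it reports or withholds. Let $T_i$ be the total time spent on arm $i$, and let the subscript $0$ denote zero drifts.

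**Proposition 9.** *For every $\varepsilon\in(0,1)$ there is $q_0\in(0,\frac12]$ with the following property. Let $\rho>0$ and $0<q_1<q_0$. Suppose that for each $q\in[q_1,q_0]$ a rule reports with probability at most $\alpha'$ when the drifts are i.i.d. with law $\nu_{q,\sqrt{\rho/q}}$. If it reports with probability $\pi'>\alpha'$ under zero drifts, then*

$$\mathbb E_0\sum_iT_i\ge(1-\varepsilon)\,\kappa\,\mathrm{kl}(\pi',\alpha')\,\rho^{-1}\log(q_0/q_1).$$

*Proof.* We may assume that the number of pieces is bounded. Otherwise, withhold after $M$ pieces and let $M\to\infty$ at the end.

A piece with increment $\Delta$ and duration $\zeta$ has likelihood ratio $e^{\xi\Delta-\xi^2\zeta/2}$. Multiply over pieces and average over the drifts, with $\delta=\sqrt{\rho/q}$. The likelihood ratio of the transcript is then

$$\prod_i\{1+q(L_i-1)\},\qquad L_i=\cosh(\delta W_i(T_i))\,e^{-\delta^2T_i/2}.$$

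Each $L_i$ is itself a likelihood ratio between equivalent laws, so $\mathbb E_0L_i=1$. Data processing for relative entropy gives

$$\mathrm{kl}(\pi',\alpha')\le-\sum_i\mathbb E_0\log\{1+q(L_i-1)\}=\sum_i\mathbb E_0\,\psi(q(L_i-1)).\tag{7}$$

Integrate (7) against $dq/q$ over $[q_1,q_0]$. Use (4), substitute $u=\delta\sqrt{T_i}$, and apply Lemma 8 with parameter $\varepsilon'$. For $T_i>0$ this gives

$$\int_{q_1}^{q_0}\psi(q(L_i-1))\frac{dq}q\le2\rho T_i\,F_{q_0}\Big(\frac{W_i(T_i)}{\sqrt{T_i}}\Big)\le\rho\Big\{\frac{1+\varepsilon'}\kappa V(W_i(T_i),T_i)+2\varepsilon'T_i\Big\}.$$

For $T_i=0$ the left side vanishes.

Enlarge the filtration of $W_i$ at time zero by the other arms and the auxiliary randomness. In this filtration $W_i$ is still a Brownian motion and $T_i$ is a stopping time. Lemma 7 now yields

$$\mathrm{kl}(\pi',\alpha')\log\frac{q_0}{q_1}\le\rho\Big(\frac{1+\varepsilon'}\kappa+2\varepsilon'\Big)\mathbb E_0\sum_iT_i .$$

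Take $\varepsilon'$ small enough. □

### B.4 Transfer to an arbitrary response law

*Proof of Theorem 2(b).* Fix $0<\varepsilon<\min(\frac14,\pi_0-\alpha)$. Divide $\{x:\sigma^2(x)\ge\varepsilon\}$ into finitely many strata of the form

$$S=\{x:s\le\sigma^2(x)<(1+\varepsilon)s\}.$$

Fix a stratum with $P(S)>0$, and let $n_S$ count the measurements taken in it. Intersect $S$ with a fine grid of cubes to obtain cells $C_1,\dots,C_D$. Their largest mass $\omega$ tends to zero with the mesh, because $P$ is atomless and $\mathcal X$ is bounded. Assign one Brownian arm to each cell.

*Step 1: simulation.* Every centered law is a mixture of centered laws on at most two points $a\le0\le a'$. This is the randomized Skorokhod embedding (Kallenberg, 2002, Chapter 14), and its explicit mixing measure is measurable in the law. To answer a measurement at $x\in C_i$, draw $(a,a')$ for the law of $Y-\mu(x)$. Run arm $i$ until its increment $\Delta$ hits $\{a,a'\}$, and return $\mu(x)+\Delta\in[-1,1]$. Answer measurements outside $S$ directly from $Q$.

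Under zero drifts this reproduces $Q$ exactly, and the duration $\zeta$ of a piece has mean $\sigma^2(x)$. Hence

$$\mathbb E_0\sum_iT_i\le(1+\varepsilon)s\,\mathbb E_Qn_S.\tag{8}$$

*Step 2: the perturbed mean.* Any fixed drift vector produces another response law on $[-1,1]$. Under drift $\xi$, Wald's identities show that the mean at $x$ is $\mu(x)+\xi\,\mathbb E_\xi\zeta$, where

$$\mathbb E_\xi\zeta=\mathbb E_0\big[\zeta e^{\xi\Delta-\xi^2\zeta/2}\big].$$

Here $|\Delta|\le2$, and $\zeta$ is at most the exit time of $(-2,2)$, which has a finite second moment. So there is an absolute constant $C_0\ge1$ with $|\mathbb E_\xi\zeta-\sigma^2(x)|\le C_0|\xi|$ for $|\xi|\le1$.

Put $\delta_1=\varepsilon s/C_0$. If all drifts are at most $\delta_1$ in size, the new mean is $\mu+g+g'$, with $g=\sum_i\xi_i\sigma^21_{C_i}$ and $|g'|\le\varepsilon|g|$. Its departure from affinity is at least $\|g-\Pi g\|-\varepsilon\|g\|$.

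*Step 3: the bound for one stratum.* Set

$$\rho=\frac{\tau^2}{(1-2\varepsilon)^2s^2P(S)},\qquad q_1=\rho/\delta_1^2 ,$$

and take $\tau$ small enough that $q_1<q_0$. Draw the drifts from $\nu_{q,\sqrt{\rho/q}}$. By Lemma 6, as the mesh shrinks, the lower bound on the departure converges in probability to

$$(1-\varepsilon)\sqrt\rho\,\|\sigma^21_S\|\ge\frac{1-\varepsilon}{1-2\varepsilon}\,\tau>\tau,$$

uniformly in $q\in[q_1,q_0]$. For a fine enough mesh, the certificate therefore reports with probability at most $\alpha+\varepsilon$ under each of these priors.

Since $\log(q_0/q_1)=\log\tau^{-2}+O(1)$, Proposition 9 and (8) give

$$\liminf_{\tau\to0}\frac{\mathbb E_Qn_S}{\tau^{-2}\log\tau^{-2}}\ge\frac{(1-\varepsilon)(1-2\varepsilon)^2}{1+\varepsilon}\,\kappa\,\mathrm{kl}(\pi_0,\alpha+\varepsilon)\,sP(S).$$

The strata are disjoint, and $\sum_SsP(S)\ge(\bar\sigma^2-\varepsilon)/(1+\varepsilon)$. Sum over the strata and let $\varepsilon\downarrow0$. □

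## C Dependence on Dimension

*Proof of Theorem 3(a).* Put $t=\max(2,\lceil n/d\rceil)$ and $J=\min(d,n)$. Compute $f$ from a pilot of size $n$. Given $f$, obtain three independent quantities:

- the number $n_+$ of survivors among $n$ trials;
- the average $\hat r$ of $U_t^-$ over $J$ inputs drawn from $P$ and measured $t$ times each;
- the inner product $\hat e=\langle\tilde f'-f,\tilde f''-f\rangle$, where $\tilde f'$ and $\tilde f''$ are two further unprojected pilots of size $n$.

Define

$$\widehat{\eta^2}=4n_+/n-\hat r-\hat e .$$

Given $f$, the three terms have means $\ell^2+r_t$, $r_t$ and $\|f-\Pi\mu\|^2$. By (2), the conditional mean of $\widehat{\eta^2}$ is exactly $\eta^2$.

It remains to average the three conditional variances. The first is at most $16p_t/n\le4(\ell^2+d/n)/n$. Since $U_t^-\le s_t^2/t\le2/t$ and $r_t\le1/t$, the second is at most $2/(Jt^2)\le2d/n^2$. The third is at most $2\|f-\Pi\mu\|^2/n+d/n^2$. By (2), their expected sum is at most $4\eta^2/n+13d/n^2$.

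The pilots cost $3n$, and $\hat r$ costs $Jt\le2n$. Given $f$, each trial has expected cost at most $2+\{(t-2)\ell^2+\bar\sigma^2\log t\}/4$. Using $t-2\le n/d$ and (2) gives the cost bound. □

*Proof of Theorem 3(b).* Let $\Delta=(1-\lambda^2)/2$, and report when $\widehat{\eta^2}<(1-\Delta)\tau^2$. By Chebyshev's inequality, the probability of reporting when $\eta\ge\tau$ and the probability of withholding when $\eta\le\lambda\tau$ are each at most

$$\frac1{\Delta^2}\Big(\frac4{n\tau^2}+\frac{13d}{n^2\tau^4}\Big).$$

This is at most $\min(\alpha,\beta/2)$ for $n=\lceil C_1\sqrt d/\tau^2\rceil$ with $C_1$ large. When $\eta\le\tau$, the expected cost is at most $C_2\sqrt d\,\tau^{-2}\log(2/\tau)$. Stop and withhold if the cost would exceed $2/\beta$ times this bound. This preserves the level and, by Markov's inequality, loses at most $\beta/2$ in power. □

*Proof of Theorem 3(c).* *Step 1: the design.* Let $N=2(d-1)$. Kashin (1977) gives an absolute constant $K$ and a subspace $E\subset\mathbb R^N$ of dimension $N/2$ on which $\|w\|_2\le KN^{-1/2}\|w\|_1$. Choose a $d$-dimensional space $\mathcal U$ containing $E^\perp$ and the constants. The inequality then holds on $\mathcal U^\perp$. After a small perturbation that keeps the constants, and after doubling $K$, we may assume that $\mathcal U$ separates the coordinates.

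Take a basis $1,a_1,\dots,a_{d-1}$ of $\mathcal U$. Let $\mathcal X$ consist of the $N$ points $(a_1(i),\dots,a_{d-1}(i))$, with $P$ uniform. The affine functions are then exactly $\mathcal U$. By $\ell_1$–$\ell_\infty$ duality, each $g\in\mathbb R^N$ has some $u\in\mathcal U$ with

$$\|g-u\|_\infty\le KN^{-1/2}\|g\|_2,\qquad\text{and hence}\qquad\|u\|_2\le(1+K)\|g\|_2.\tag{9}$$

*Step 2: two priors.* Let a response at input $i$ be the sign of an $N(\xi_i,1)$ variable. Its mean is $\sqrt{2/\pi}\,\xi_i+O(|\xi_i|^3)$. Let $u$ be centered Gaussian on $\mathcal U$ with covariance $\tau I$. Under $\mathbb P_0$ take $\xi=u$. Under $\mathbb P_1$ take $\xi=u+g$, with independent $g\sim N(0,a^2I_N)$ and $a=C_3\tau$.

As $\tau\to0$ with $d$ fixed, the cubic terms are $o_P(\tau)$. So $\eta=o_P(\tau)$ under $\mathbb P_0$, while under $\mathbb P_1$,

$$\eta^2=\frac{2a^2}{\pi N}\chi^2_{N-d}+o_P(\tau^2),\qquad N-d\ge N/3 .$$

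For $C_3$ large, depending only on $\alpha$ and $\beta$, and for small $\tau$, the two reporting probabilities differ by at least $(1-\alpha-\beta)/2$. Pinsker's inequality gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\ge c_1(\alpha,\beta)>0$. This remains true if the transcript includes the underlying Gaussian variables $Y_j$, as we now assume.

*Step 3: the divergence.* Let the budget be $n$, and let $n_i$ count the measurements at input $i$. Fix $g$ and integrate out $u$. Given the past and the next input, $Y_j$ has law $N(m_j+h_j^{\mathsf T}g,\,v_j)$, where $m_j,h_j,v_j$ are predictable and do not depend on $g$. The likelihood ratio against $g=0$ is therefore $\exp(g^{\mathsf T}z-\frac12g^{\mathsf T}Mg)$, with

$$z=\sum_j\frac{h_j(Y_j-m_j)}{v_j},\qquad M=\sum_j\frac{h_jh_j^{\mathsf T}}{v_j},\qquad\mathbb E_0\|z\|_2^2=\mathbb E_0\operatorname{tr}M .$$

Computing the same ratio by completing the square in $u$ gives

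$$g^{\mathsf T}Mg=\min_{u\in\mathcal U}\Big\{\sum_in_i(g_i-u_i)^2+\|u\|_2^2/\tau\Big\}.$$

Taking $u=0$ shows that $\operatorname{tr}M\le n$. By (9), $\|M\|_{\rm op}\le K^2n/N+(1+K)^2/\tau$.

Now integrate over $g$, and use $\log\det(I+X)\le\operatorname{tr}X$ and $(I+X)^{-1}\succeq I-X$:

$$-\log\frac{d\mathbb P_1}{d\mathbb P_0}=\tfrac12\log\det(I+a^2M)-\tfrac{a^2}2z^{\mathsf T}(I+a^2M)^{-1}z\le\tfrac{a^2}2(\operatorname{tr}M-\|z\|_2^2)+\tfrac{a^4}2z^{\mathsf T}Mz .$$

Taking expectations gives

$$c_1\le\tfrac12a^4n\{K^2n/N+(1+K)^2/\tau\}.$$

If $n\le\sqrt d/\tau^2$, the second term tends to zero with $\tau$. Hence $n\ge c\sqrt d/\tau^2$ for small $\tau$. □

## D Fixed Designs

*Proof of Theorem 4, lower bounds.* Use responses in $\{-1,1\}$, with mean zero as the affine truth. For the alternative, give the cubes of a fine grid i.i.d. means from $\nu_{q,\delta}$, where $q\delta^2=2\tau^2$ and $2\tau^2\le q\le\frac12$.

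As the mesh shrinks, Lemma 6 gives $\eta\ge\tau$ with probability tending to one. Distinct design inputs also fall in distinct cubes with probability tending to one. So the procedure reports with probability at most $\alpha$ when distinct inputs receive independent means.

Let $k_j$ be the replicate counts and put $h=\mathrm{kl}(1-\beta,\alpha)>0$. Data processing gives

$$h\le\mathbb E\sum_jD_q(k_j),\qquad D_q(k)=-\mathbb E_0\log\{1+q(L-1)\},\tag{10}$$

where $L$ is the likelihood ratio of $k$ responses with a common random mean $\pm\delta$. We have $\mathbb E_0L=1$ and $\mathbb E_0L^2=\frac12\{(1+\delta^2)^k+(1-\delta^2)^k\}\le\cosh(k\delta^2)$. Using $L\ge0$ and (4),

$$D_q(k)\le\min\{2q,\ q^2(\cosh(k\delta^2)-1)\}.$$

(a) If $k=1$, then $L\equiv1$, which contradicts (10). For $k\ge2$, let $J$ be the number of distinct inputs. The choice $q=2\tau^2$ gives $\mathbb EJ\ge h/(4\tau^2)$. The choice $q=\frac12$ gives $D_q(k)\le(4k\tau^2)^2$, so $\mathbb EJ\ge h/(16k^2\tau^4)$. The cost is $kJ$.

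(b) Put $y=2k\tau^2$, so that $k\delta^2=y/q$. Integrate $D_q(k)$ against $\log(1/q)\,dq/q$ over $[2\tau^2,1/e]$.

The values $q\le1/e$ with $q\log(1/q)\le2y$ form an interval $(0,q_*]$. They contribute at most

$$\int_0^{q_*}2\log(1/q)\,dq\le4q_*\log(1/q_*)\le8y .$$

For the other values, $e^{y/q}\le q^{-1/2}$. Hence $D_q(k)\le q^2(y/q)e^{y/q}\le y\sqrt q$, and they contribute at most $4y$. Integrating (10) therefore gives

$$\tfrac h2\{\log^2(1/(2\tau^2))-1\}\le24\tau^2\,\mathbb E\,\mathrm{Cost}.\qquad□$$

*Proof of Theorem 4, upper bounds.* Let $B=1+\sup\{|f(x)|:x\in\mathcal X,\ f\text{ affine},\ \|f\|\le1\}$, which is finite. Use a pilot of size $C\tau^{-2}$ and write $g=\mu-f$, so that $|g|\le B$. By (2), for any $c>0$ we can choose $C$ so that, at every affine $Q$, $|g|\le c\tau$ holds $P$-almost everywhere with probability at least $1-\beta/2$. All inputs are drawn independently from $P$, so they are almost surely distinct.

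(a) Pad the pilot to $k$ measurements per input, at cost $O(k\tau^{-2})$. Average $U_k$ over $J$ further inputs, and report if the average is below $\tau^2/2$. Given $f$, the average has mean $\ell^2\ge\eta^2$. Also,

$$\mathbb E_xU_k^2=g^4+\frac{4g^2\sigma^2}k+\frac{2\sigma^4}{k(k-1)}\le(B^2+2)g^2+\frac4{k^2}.$$

By Chebyshev's inequality, $J$ of order $\tau^{-2}+k^{-2}\tau^{-4}$ gives the required error bounds both when $\ell\ge\tau$ and when $\ell\le\tau/2$.

(b) Set

$$a=4+8\log\frac1\alpha,\quad J=\Big\lceil\frac{aB^2}{4\tau^2}\Big\rceil,\quad\vartheta_j=\tau\sqrt{j/a},\quad k_j=\Big\lceil\frac8{\vartheta_j^2}\log\frac{8j^2}\beta\Big\rceil .$$

Measure the $j$th input $k_j$ times. Report if its average residual is at most $\vartheta_j$ in absolute value for every $j\le J$. The cost is $O(\tau^{-2}\log^2(1/\tau))$.

By Hoeffding's inequality, the $j$th average misses $g(X_j)$ by more than $\vartheta_j/2$ with probability at most $\beta/(4j^2)$. These probabilities sum to less than $\beta/2$. Choosing $c\tau=\vartheta_1/2$ gives the required power.

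Suppose $\eta\ge\tau$, and put $H=ag(X)^2/(4\tau^2)\le J$. Given $f$, the inputs violate their thresholds independently, the $j$th with probability at least $\frac12\mathbb P(H>j)$. Since

$$\sum_{j\le J}\mathbb P(H>j)\ge\mathbb EH-1\ge a/4-1=2\log(1/\alpha),$$

the reporting probability is at most $\alpha$. □

## E The Finite Gaussian Audit

*Proof of Corollary 5.* Rescale so that $\sigma=1$. Let $P$ be uniform on the rows and put $g=(I-P_A)\mu$.

*Lower bound.* Work at $\mu=0$. At least $N-d$ coordinate vectors lie outside the column space of $A$, and a large multiple of any of them is inadequate. For such a row, the probability of reporting without measuring it is at most $\alpha$. The expected cost is therefore at least $(1-\alpha-\beta)(N-d)$.

Next, view each measurement as a unit-time piece of a Brownian arm. Take $\rho=2\tau^2$ and $q_1=N^{-1/2}$. Lemma 6, with $\omega=1/N$, gives $\eta\ge\tau$ with probability tending to one, uniformly in $q\ge q_1$. Apply Proposition 9 with $\varepsilon=\frac12$ and $\alpha'=(\alpha+1-\beta)/2$. The expected cost is at least $c\tau^{-2}\log(q_0\sqrt N)$.

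*Construction.* Put $a=2\sqrt{\log N}$ and $B=(3d+2)a+1$.

1. Measure each row once, obtaining $Y$. Withhold if $\|(I-P_A)Y\|_\infty>a$.
2. Choose $d$ rows of $A$ with maximal absolute determinant. Take $m$ fresh measurements at each, and let $f$ be the affine interpolant of their averages.
3. Transform each later response $y$ at row $i$ by clipping $y-f_i$ to $[-B,B]$ and dividing by $B$. On these responses, with reference function zero, run $n=\lceil9B^2\tau^{-2}\log(2/\alpha)\rceil$ trials with horizon $t$. Withhold at the first survivor, and report if there is none.

The decision uses the first pass only through $(I-P_A)Y$. It is therefore independent of the first-pass coefficients, as in Anonymous (2026, Lemma 1).

*The transformed responses.* They lie in $[-1,1]$ and have variance at most $B^{-2}$, because clipping is 1-Lipschitz. Their mean is $\phi(\mu_i-f_i)/B$, where $\phi$ is odd and $\phi'(s)=\mathbb P(|s+Z|<B)$. Thus $|\phi(s)|\le|s|$ for all $s$, and $|\phi(s)|\ge\frac23|s|$ for $|s|\le B-1$.

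*Level.* With probability at least $1-2/N$, we have $\|(I-P_A)Y-g\|_\infty\le a$. So if $\|g\|_\infty>2a$, the reporting probability is at most $2/N$.

Suppose instead that $\|g\|_\infty\le2a$ and $\eta\ge\tau$. By Cramer's rule, every row is a combination of the chosen rows with coefficients in $[-1,1]$. Except with probability $2d/N^2$, all $d$ averaged errors are at most $a$ in size. In that case $\|\mu-f\|_\infty\le2a+3da=B-1$. Since $f$ is affine, $\|\mu-f\|\ge\tau$, and Lemma 1 gives $p_t\ge\tau^2/(9B^2)$. The reporting probability is at most $\alpha/2+2d/N^2$. Both bounds are below $\alpha$ for large $N$.

*Power.* At exact affinity, $\mathbb E\|\mu-f\|^2\le d/m$. By Lemma 1, the probability of withholding is at most

$$\frac2N+\frac n{4B^2}\Big(\frac dm+\frac1t\Big).$$

This is below $\beta$ for $m=t=\lceil C\tau^{-2}\rceil$, with $C$ and $N$ large.

*Cost.* As in (3), the expected number of measurements after the first pass is at most

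$$dm+t+2n+\frac{n\log t}{4B^2}.$$

Since $B^2=O(\log N)$ and $t=O(N)$, this is $O(\tau^{-2}\log N)$. □
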